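\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that Stacking Accelerates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacking grows a residual network in stages, starting each new layer from a copy
of the previous one. Agarwal, Awasthi, Kale and Zhao proved that it converges
locally at an accelerated rate for deep linear networks, by developing a
perturbation theory for Nesterov's method. We give a self-contained proof of
about a page that needs no such theory. The classical analysis of Nesterov's
method discards a negative term that is quadratic in the momentum, and this term
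pays for the whole difference between stacking and Nesterov's method. The
classical potential function therefore decreases at the classical rate
$1-1/\sqrt\kappa$. The argument also enlarges the admissible initial loss gap by
a factor of order $d\kappa^4$ for large condition number $\kappa$, where $d$ is
the width of the network.
\end{abstract}

\section{Introduction}

Deep networks can be trained more cheaply by growing them a few layers at a time.
In \emph{stacking} \cite{gong,reddi}, the added layers start as copies of layers
that have already been trained. Agarwal, Awasthi, Kale and Zhao \cite{aakz}
explained the benefit of copying as a momentum effect. Their main theorem
\cite[Theorem~3.1]{aakz} concerns deep residual linear networks with a smooth,
strongly convex loss of condition number $\kappa$. Started near a nonsingular
optimum, stacking has loss gap $\exp(-\widetilde\Omega(T/\sqrt\kappa))$ after
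$T$ stages, as Nesterov's accelerated method \cite{nesterov} does.

Their proof rests on a robustness lemma, which says that Nesterov's method
tolerates relative momentum errors of order $\kappa^{-2}$. To prove it, they
carry out the classical potential argument, introduce a second potential with an
extra term and half the rate, and compare the two using tuned constants. An
induction then verifies the hypothesis of the lemma for stacking.

We show that the classical potential argument is enough. Our contributions are
the following.
\begin{enumerate}
\item We prove the theorem from one inequality for a gradient step
(Lemma~\ref{lem:step}, proved in full) and one estimate for stacking
(display~\eqref{eq:absorb}). The error made by stacking is quadratic in the
momentum, and so is the slack in the gradient step inequality. Comparing these
two quantities replaces the robustness lemma, the second potential and its
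constants.

\item The proof gives a stronger statement (Theorem~\ref{thm:main}). The
contraction factor improves from $1-1/(2\sqrt\kappa-1)$ to $1-1/\sqrt\kappa$, and
the admissible initial gap no longer shrinks as $\kappa$ or the width grows.

\item For $\kappa\ge 9$, our bound on the initial gap is optimal up to an
absolute constant (Section~\ref{sec:example}). The same example shows that the
threshold printed in \cite{aakz}, which has a pole at $\kappa=9$, must be capped
near that pole. Our theorem covers the printed threshold for all $\kappa\ge9.02$,
and in every case where the original proof is valid.
\end{enumerate}

\subsection{Related work}

The closest work is \cite{aakz}, and we know of no other proof of its theorem.
From it we take the model, the observation that stacking and Nesterov's method
differ by a term quadratic in the last step, and the use of induction to keep the
iterates invertible.

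The potential function is the standard one; see Bansal and Gupta \cite{bg},
Wilson, Recht and Jordan \cite{wrj}, and the concise treatment of Liu \cite{liu}.
Lemma~\ref{lem:step} is the usual one-step estimate with its remainder kept, and
we do not claim it as new. Its proof compares a gradient step with a convex
combination of the iterate and the optimum, as in Tseng \cite{tseng} and
Chambolle and Pock \cite{cp}. The slack in Nesterov's analysis has been used
before for a different purpose: Hermant et al.\ \cite{hadr} and Gupta and
Wojtowytsch \cite{gw} show that acceleration survives some negative curvature in
the loss. Here we spend the slack on the nonlinearity of the stacking update.

\section{Stacking as a momentum method}

\paragraph{Preliminaries.}
We use the Frobenius norm and inner product on $\R^{d\times d}$. The loss
$\ell:\R^{d\times d}\to\R$ is $\mu$-strongly convex and $L$-smooth:
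\begin{equation}\label{eq:loss}
\tfrac\mu2\norm{U-X}^2\le\ell(U)-\ell(X)-\langle\nabla\ell(X),U-X\rangle
\le\tfrac L2\norm{U-X}^2\qquad\text{for all }U,X.
\end{equation}
Its minimizer $W^*$ has smallest singular value $\sigma:=\sigma_{\min}(W^*)>0$.
Put
\[
\kappa:=L/\mu,\qquad s:=\sqrt\kappa,\qquad\beta:=\frac{s-1}{s+1}.
\]
We assume $\kappa>1$, since for $\kappa=1$ every gradient step of size $1/L$
lands on $W^*$.

\paragraph{The stacking updates.}
Adding a residual linear layer with weights $w_t$ changes the matrix computed by
the network from $W_{t-1}$ to $W_t=(I+w_t)W_{t-1}$. Stacking initializes the next
layer at $\beta w_t$, and training that layer is modeled by one gradient step on
the end-to-end matrix. Thus $W_{-1}=W_0=V_0$, and for $t\ge0$,
\begin{equation}\label{eq:stack}
w_t=(W_t-W_{t-1})W_{t-1}^{-1},\qquad X_t=W_t+\beta w_tW_t,\qquad
W_{t+1}=X_t-\tfrac1L\nabla\ell(X_t).
\end{equation}
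In particular $w_0=0$ and $W_1=V_0-\frac1L\nabla\ell(V_0)$. This is the recursion
analyzed in \cite{aakz}, with the conventions of the proof given there: the step
size is $1/L$, and $W_0=V_0$.

\paragraph{Stacking passes the momentum through the last layer.}
Since $w_tW_t=w_tW_{t-1}+w_t(W_t-W_{t-1})=(I+w_t)(W_t-W_{t-1})$, we have
\begin{equation}\label{eq:momentum}
X_t=W_t+\frac{M_t+w_tM_t}{s+1},\qquad\text{where }M_t:=(s-1)(W_t-W_{t-1}).
\end{equation}
Deleting the term $w_tM_t$ gives Nesterov's method.

\section{Accelerated convergence from the classical potential}

\begin{theorem}\label{thm:main}
Suppose that $\ell(V_0)-\ell(W^*)\le\delta:=\mu\beta^2\sigma^2/144$. Then every
$W_t$ in \eqref{eq:stack} is well defined and invertible, and for all $T\ge0$,
\begin{align*}
\ell(W_T)-\ell(W^*)
&\le\Bigl(1-\frac1{\sqrt\kappa}\Bigr)^T
 \Bigl(\ell(V_0)-\ell(W^*)+\frac\mu2\norm{V_0-W^*}^2\Bigr)\\
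&\le2\Bigl(1-\frac1{\sqrt\kappa}\Bigr)^T\bigl(\ell(V_0)-\ell(W^*)\bigr)
\le2\delta\,e^{-T/\sqrt\kappa}.
\end{align*}
\end{theorem}

\paragraph{The potential.}
Replacing $\ell$ by $\frac2\mu(\ell-\ell(W^*))$ and rescaling $\mu$ and $L$
accordingly changes neither the iterates nor the claim. For the proofs of the
theorem and the next lemma, we therefore take $\mu=2$, $L=2s^2$ and
$\ell(W^*)=0$. Then $\ell(W)\ge\norm{W-W^*}^2$ by \eqref{eq:loss}. The classical
potential of a position $W$ and a momentum $M$ is
\[
\Phi(W,M):=\ell(W)+\norm{W-W^*+M}^2.
\]

\begin{lemma}[One gradient step]\label{lem:step}
For any $W,M\in\R^{d\times d}$, let $X=W+\frac{M}{s+1}$ and
$W^+=X-\frac1L\nabla\ell(X)$. Then
\[
\Phi\bigl(W^+,(s-1)(W^+-W)\bigr)
\le\Bigl(1-\frac1s\Bigr)\Bigl(\Phi(W,M)-\frac{\norm M^2}{s+1}\Bigr).
\]
\end{lemma}

The last term is the slack that Nesterov's method leaves unused. We first show
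that it pays for $w_tM_t$, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi_t:=\Phi(W_t,M_t)$ and $r:=\beta\sigma/6$. Since $M_0=0$, we have
$\Phi_0\le2\ell(V_0)\le r^2$. We show that if $\Phi_t\le r^2$, then $W_{t-1}$ is
invertible and $\Phi_{t+1}\le(1-1/s)\Phi_t$. Induction then gives
$\ell(W_T)\le\Phi_T\le(1-1/s)^T\Phi_0$, which proves the theorem.

Suppose $\Phi_t\le r^2$, and write $M=M_t$ and $Z=W_t-W^*+M$. Both
$\norm{W_t-W^*}$ and $\norm Z$ are at most $r$. Hence $\norm M\le2r$ and
$\norm{W_{t-1}-W^*}\le r+\frac{2r}{s-1}=\sigma/6$. It follows that
$\sigma_{\min}(W_{t-1})\ge5\sigma/6=5r/\beta$, so $w=w_t$ is defined and
\[
\norm w\le\frac{\norm M}{s-1}\cdot\frac{\beta}{5r}
=\frac{\norm M}{5r(s+1)}\le\frac15.
\]
In particular $\norm{wM}\le\frac25r$ and $\norm{M+wM}\ge\frac45\norm M$.
Therefore
\begin{equation}\label{eq:absorb}
\norm{Z+wM}^2-\norm Z^2\le\norm{wM}\bigl(2\norm Z+\norm{wM}\bigr)
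\le\frac{\norm M^2}{5r(s+1)}\cdot\frac{12r}5\le\frac{\norm{M+wM}^2}{s+1}.
\end{equation}
The left side equals $\Phi(W_t,M+wM)-\Phi_t$. By \eqref{eq:momentum},
Lemma~\ref{lem:step} applies to the pair $(W_t,M+wM)$ with $W^+=W_{t+1}$, and it
gives
\[
\Phi_{t+1}\le\Bigl(1-\frac1s\Bigr)
\Bigl(\Phi(W_t,M+wM)-\frac{\norm{M+wM}^2}{s+1}\Bigr)
\le\Bigl(1-\frac1s\Bigr)\Phi_t.\qedhere
\]
\end{proof}

As in \cite{aakz}, a warmup removes the need for a good starting point. A stage
whose new layer is initialized at zero is a plain gradient step in this model.

\begin{corollary}
From any matrix with loss gap $G>\delta$, run
$T_0=\lceil\kappa\log(G/\delta)\rceil$ stages with zero initialization, and then
run \eqref{eq:stack} from the result. After $T\ge T_0$ stages in all, the loss
gap is at most $2\delta\exp(-(T-T_0)/\sqrt\kappa)$.
\end{corollary}

\begin{proof}
By \eqref{eq:loss}, a gradient step from $W$ lowers the loss by at least
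$\norm{\nabla\ell(W)}^2/(2L)\ge(\ell(W)-\ell(W^*))/\kappa$. The warmup thus ends
with gap at most $Ge^{-T_0/\kappa}\le\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{The remaining ingredient: one gradient step.}
The lemma uses only the two inequalities in \eqref{eq:loss}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The quadratic $Q(U):=\ell(X)+\langle\nabla\ell(X),U-X\rangle+s^2\norm{U-X}^2$ is
minimized at $W^+$, so $Q(U)=Q(W^+)+s^2\norm{W^+-U}^2$. Smoothness gives
$Q(W^+)\ge\ell(W^+)$, and strong convexity bounds $Q(U)$ from above. Thus, for
every $U$,
\begin{equation}\label{eq:three}
\ell(W^+)+s^2\norm{W^+-U}^2\le Q(U)\le\ell(U)+(s^2-1)\norm{X-U}^2.
\end{equation}
Put $E=W-W^*$ and choose $U=(1-\frac1s)W+\frac1sW^*$. Then
\[
s(W^+-U)=W^+-W^*+(s-1)(W^+-W),\qquad s(X-U)=E+\tfrac{s}{s+1}M.
\]
By the first identity, the left side of \eqref{eq:three} is the potential we want
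to bound. Strong convexity on the segment from $W$ to $W^*$ gives
$\ell(U)\le(1-\frac1s)(\ell(W)-\frac1s\norm E^2)$. By the second identity, the
right side of \eqref{eq:three} is therefore at most $1-\frac1s$ times
\[
\ell(W)-\frac1s\norm E^2+\frac{s+1}{s}\Bigl\lVert E+\frac{s}{s+1}M\Bigr\rVert^2
=\ell(W)+\norm{E+M}^2-\frac{\norm M^2}{s+1}.\qedhere
\]
\end{proof}

\section{The size of the basin}\label{sec:example}

The proof is now complete. In this section we compare its constants with those of
\cite{aakz} and with the best possible ones.

\subsection{Recovering the original theorem}

The initial gap allowed in \cite[Theorem~3.1]{aakz} is
\[
\delta'=\frac{\mu\alpha^2\sigma^2}{256\beta^2d},\qquad\text{where }
\alpha^{-2}=2s(s-3)(\kappa-1)^3.
\]
This defines a real $\alpha$ only for $\kappa>9$. In that range $\beta>1/2$, and
\[
\alpha^{-2}=\frac{2s}{s+3}(\kappa-9)(\kappa-1)^3\ge512(\kappa-9),\qquad
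\frac{\delta'}{\delta}=\frac{9\alpha^2}{16\beta^4d}\le\frac{9\alpha^2}{d}.
\]
So $\delta'\le\delta$ whenever $\alpha\le1/3$, and in particular for all
$\kappa\ge9.02$. For large $\kappa$ we have $\delta/\delta'=\Theta(d\kappa^4)$.
The explicit bound behind the rate $\exp(-\widetilde\Omega(T/\sqrt\kappa))$ in
\cite{aakz} is $\frac{8s}{4s-3}(1-\frac1{2s-1})^T$ times the initial gap.
Theorem~\ref{thm:main} gives the smaller factor $2(1-\frac1s)^T$.

The case $\alpha>1/3$ occurs only for $9<\kappa<9.02$, and there our theorem gives
the original statement with $\min\{\delta',\delta\}$ in place of $\delta'$. This
loses nothing that was proved in \cite{aakz}: the last display in the proof of
the robustness lemma requires
\[
\alpha^{-2}\ge\frac{2s(2s-1)(4s-3)(s+1)^2}{s-1}>1728.
\]
Moreover, some cap is necessary. As $\kappa\downarrow9$ we have
$\delta'/(\mu\sigma^2)\to\infty$, and the following example then contradicts the
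uncapped statement.

\subsection{An example with the squared loss}

Let $d\ge2$, $W^*=\sigma I$ and $\Sigma=\operatorname{diag}(\mu,L,\dots,L)$, and
take
\[
\ell(W)=\tfrac12\operatorname{Tr}\bigl((W-W^*)\Sigma(W-W^*)^\top\bigr).
\]
From $V_0=\sigma\operatorname{diag}(u_0,1,\dots,1)$, the iterates are
$W_t=\sigma\operatorname{diag}(u_t,1,\dots,1)$, where $u_{-1}=u_0$ and
\[
u_{t+1}=\Bigl(1-\frac1\kappa\Bigr)
\Bigl((1-\beta)u_t+\beta\frac{u_t^2}{u_{t-1}}\Bigr)+\frac1\kappa.
\]
For $u_0\in(0,1)$ the initial gap is below $\mu\sigma^2/2$, and $u_t\ge1/\kappa$
for all $t\ge1$. Also $u_2\ge(1-1/\kappa)\beta/(\kappa^2u_0)$ and
$u_{t+1}\ge(1-1/\kappa)(1-\beta)u_t$. Hence $\ell(W_T)\to\infty$ as
$u_0\downarrow0$, for each fixed $T\ge2$. No convergence bound can therefore hold
uniformly over initial gaps up to $\mu\sigma^2/2$. For $\kappa\ge9$ we have
$\delta\ge\mu\sigma^2/576$, so our threshold is optimal up to an absolute
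constant.

Convergence can also fail outright. The choice $u_0=-1/(\kappa-1)$ has gap below
$\mu\sigma^2$ when $\kappa\ge9$, and it makes $W_1$ singular. Every network built
on this first layer is then singular, so its loss gap is at least $\mu\sigma^2/2$
at every depth.

\section{Conclusions and Future Work}

Near a nonsingular optimum, stacking in a deep linear network satisfies the
classical bound for Nesterov's method, with the same potential function. The
proof needs only that stacking departs from Nesterov's extrapolation by a small
enough multiple of the squared norm of the last step. It would be interesting to
find classes of nonlinear residual networks with this property, since
Lemma~\ref{lem:step} and its proof hold in any Hilbert space.

\end{document}
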